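\documentclass[a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\bf Regression Families with a Bias Reduction Prior\\ for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias reduction prior removes the term of order $n^{-1}$ from the bias of the posterior mean. For regular families with any number $k$ of linear predictors, we give a necessary and sufficient condition for such a prior to exist for every design. When the condition holds, the prior is a product of powers of determinants of blocks of the Fisher information, and each exponent is $0$, $1/N$ or $-1/(2N)$ for a positive integer $N$. The squared Jeffreys prior, the Jeffreys prior and the reciprocal of the Jeffreys prior all occur. When it fails, there is a design in which the worst-case first-order bias is bounded away from zero over all smooth positive priors that do not depend on $n$. If the predictors share their covariates, a change of link can always enforce the condition for $k\le 2$. For each $k\ge 3$ there is a family in which no smooth link does so.
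\end{abstract}
{\it Keywords}: Asymptotic bias, Jeffreys prior, Link functions, Lower bounds, Posterior means

\section{Introduction}
Regression software must choose a default prior before it sees the design matrix. A frequentist justification of that choice is therefore most useful when it applies to all designs at once. This paper determines when the removal of first-order bias can serve as such a justification.

\cite{Ha65} derived the differential equations under which the posterior mean has bias $o(n^{-1})$ for i.i.d.\ samples. \cite{MY24} obtained them for independent observations and called a solution a bias reduction prior. They showed that it exists in one-parameter i.i.d.\ models. They also identified it with the squared Jeffreys prior under either of two sufficient conditions, which cover logistic regression and linear regression with an arbitrary known error density. Existence in general was left open.

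\cite{SMK24} showed that existence in a given model is equivalent to an integrability condition, and \cite{Ya26} constructed a diffusion-based estimator that remains available when the condition fails. In regression, the integrability condition involves the inverse of a sum over the design points, and has to be checked again for each design. The closest result covering all designs concerns the posterior mode: \cite{KF09} characterized the generalized linear models in which the adjustment of \cite{Fi93} comes from a penalty for every model matrix. We take the formulation of our question from them. Their theorem treats a single linear predictor.

We answer the question for the posterior mean, for every regular family and any number of linear predictors. With one predictor, the squared Jeffreys prior always works. With several, only a short list of structures is possible, and outside this list some design has a first-order bias that no fixed smooth prior removes. For example, consider a normal, gamma or inverse Gaussian regression in which the mean and the dispersion depend on an intercept and the same covariates, with a non-saturated design. A bias reduction prior then exists if and only if the link for the mean stabilizes the variance.

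Section \ref{sec2} states the classification and the lower bounds. Section \ref{sec3} treats the possible exponents, changes of link and two related priors. Sections \ref{sec4} and \ref{sec5} give general and specific examples, and Section \ref{sec6} discusses the scope of the results. The proofs are in the Appendices.

\section{Main results}\label{sec2}
Let $f(y|\eta)$ be a regular family indexed by an open convex set $U\subset\R^k$. We assume throughout that its Fisher information $g(\eta)$ is smooth and positive definite. Fix a linear space $\cC$ of $k\times k$ matrices that contains the identity $\Id$. A \emph{design with $p$ terms} consists of points
\[
X_i=(\Id,C_{i2},\ldots,C_{ip}),\qquad C_{iu}\in\cC\quad(i=1,\ldots,N),
\]
with $\sum_iX_i^\top X_i$ nonsingular, and positive rational weights $w_i$ summing to one. We take $nw_i$ independent observations from $f(y|\eta_i)$, where
\[
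\eta_i=X_i\theta=\beta_1+C_{i2}\beta_2+\cdots+C_{ip}\beta_p,\qquad \theta=(\beta_1,\ldots,\beta_p)\in(\R^k)^p .
\]
The parameter space $\Theta=\{\theta: X_i\theta\in U\text{ for all }i\}$ is open and convex. Three choices of $\cC$ are of particular interest.
\begin{itemize}
\item \emph{Common covariates}: $\cC$ consists of the scalar matrices. We write $C_{iu}=x_{iu}\Id$ and $x_i=(1,x_{i2},\ldots,x_{ip})^\top$. The design is \emph{non-saturated} if more than $p$ of the $x_i$ are distinct.
\item \emph{Separate covariates}: $\cC$ consists of the diagonal matrices, so each predictor has its own covariates.
\item \emph{Unrestricted designs}: $\cC$ consists of all matrices, so a coefficient may enter several predictors.
\end{itemize}

The information per observation is $I(\theta)=\sum_iw_iX_i^\top g(\eta_i)X_i$. Write $I^{rs}$ for the entries of its inverse and $|I|$ for its determinant. By a prior we mean a positive, continuously differentiable, possibly improper density $\pi$ on $\Theta$. It may depend on the design but not on $n$. Put
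\begin{align}
\omega_j=\sum_{r,s}I^{rs}\partial_rI_{js},\qquad b_\pi=I^{-1}(\nabla\log\pi-\omega). \label{omega}
\end{align}
Proposition 1 of \cite{MY24} states, under their regularity conditions [A1]--[A8], that the posterior mean $\hat\theta_\pi$ satisfies
\begin{align}
E_\theta(\hat\theta_\pi)-\theta=\frac{b_\pi(\theta)}{n}+o(n^{-1}). \label{expansion}
\end{align}
Our results concern the coefficient $b_\pi$. They describe the actual bias wherever \eqref{expansion} is valid.

\begin{definition}
A prior is a \emph{bias reduction prior}, denoted by $\pi_{BR}$, if $b_\pi=0$ on $\Theta$. A design has \emph{irreducible bias} at $\theta_0$ if, for every neighbourhood $V\subset\Theta$ of $\theta_0$,
\[
\inf_\pi\,\sup_{\theta\in V}\|b_\pi(\theta)\|_I>0,\qquad\text{where }\|b\|_I^2=b^\top I(\theta)b .
\]
\end{definition}

To state the classification, fix $\eta_0\in U$ and change the predictor linearly so that $g(\eta_0)=\Id$. The same change is applied to each $\beta_u$, and $\cC$ is conjugated accordingly. This does not affect the problem, since posterior means commute with linear maps. Let $\cA$ be the matrix algebra generated by all the $g(\eta)$, the elements of $\cC$ and their transposes.

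We use the structure theorem for real matrix algebras that contain $\Id$ and are closed under transposition; see \cite{MM10}. It gives an orthogonal decomposition and isometric identifications
\[
\R^k=\bigoplus_cW_c,\qquad W_c\cong(\K_c^{m_c})^{l_c},\qquad \cA=\bigoplus_c\cA_c .
\]
Here $\K_c$ is the real, complex or quaternion field, of real dimension $\delta_c\in\{1,2,4\}$. The algebra $\cA_c$ consists of all $m_c\times m_c$ matrices over $\K_c$, acting simultaneously on the $l_c$ copies of $\K_c^{m_c}$ and by zero on $W_c^\perp$. Transposition corresponds to conjugate transposition.

Let $\cS_c$ be the set of symmetric matrices in $\cA_c$. The matrix $I(\theta)$ preserves $(W_c)^p$, and we denote its restriction to this subspace by $I_c(\theta)$. The following condition involves the family and the class $\cC$, but no particular design.
\begin{description}
\item[(U)] For each $c$ there is a constant $\lambda_c$ such that, on $U$,
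\[
\sum_{r,s}S_{rs}\,\partial_rg_{js}=\lambda_c\sum_{r,s}S_{rs}\,\partial_jg_{rs}
\qquad(S\in\cS_c,\ j=1,\ldots,k).
\]
\end{description}

\begin{theorem}\label{thm1}
Let $p_0=2k^2+k+1$. The following are equivalent.
\begin{itemize}
\item[(a)] Every design has a bias reduction prior.
\item[(b)] For some $p\ge p_0$, every design with $p$ terms has a bias reduction prior.
\item[(c)] Condition (U) holds.
\end{itemize}
In this case the constants in (U) can be chosen so that, for every design,
\begin{align}
\pi_{BR}(\theta)\propto\prod_c|I_c(\theta)|^{\lambda_c},\qquad
\lambda_c\in\Big\{0,\ \frac{1}{\delta_cl_c},\ -\frac{1}{2l_c}\Big\}. \label{prior}
\end{align}
\end{theorem}

The condition becomes explicit in the cases used most often. A symmetric matrix function $g$ is called \emph{Hessian} if $\partial_rg_{js}$ is symmetric in all three indices. It is called \emph{Killing} if
\[
\partial_jg_{rs}+\partial_rg_{sj}+\partial_sg_{jr}=0,
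\]
that is, if $v^\top g(\eta+tv)v$ does not depend on $t$ for any $\eta$ and $v$.

\begin{corollary}\label{cor1}
Join the predictors $a$ and $b$ when $g_{ab}$ is not identically zero, in the original coordinates. Let $g_c$ and $I_c$ be the blocks of $g$ and $I$ that correspond to the connected components. Every design with separate covariates has a bias reduction prior if and only if each $g_c$ is of one of the following types:
\begin{itemize}
\item[(H)] it depends only on the predictors in $c$ and is Hessian;
\item[(K)] it depends only on the predictors in $c$ and is Killing;
\item[(O)] it does not depend on the predictors in $c$.
\end{itemize}
The prior is $\prod_c|I_c|^{\lambda_c}$ with $\lambda_c=1$, $-1/2$ and $0$, respectively. Every unrestricted design has a bias reduction prior if and only if $g$ is Hessian or Killing. The prior is then $|I|$ or $|I|^{-1/2}$, respectively.
\end{corollary}

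\begin{corollary}\label{cor2}
Let $k=2$. Every design with common covariates has a bias reduction prior if and only if one of the following holds:
\begin{itemize}
\item[(i)] $g$ is Hessian or Killing;
\item[(ii)] after a linear change of the predictor, $g$ is diagonal and each diagonal entry is a function of a single coordinate;
\item[(iii)] $g$ is a scalar function times a constant matrix.
\end{itemize}
In case (iii), $\pi_{BR}$ is the Jeffreys prior $|I|^{1/2}$.
\end{corollary}

The sufficient conditions in Corollaries 2 and 3 of \cite{MY24} both imply that the information is Hessian. The results above show exactly how much further one can go while covering all designs.

We turn to lower bounds. For $v\in\R^k$, define symmetric matrices $B_v(\eta)$ and $D_v(\eta)$ by
\[
B_v=\partial_vg,\qquad (D_v)_{rs}=\tfrac12\{\partial_r(gv)_s+\partial_s(gv)_r\},
\]
and define two antisymmetric bilinear forms by
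\begin{align*}
L(v,v')&=\tr\{g^{-1}(\partial_vD_{v'}-\partial_{v'}D_v)\},\\
Q(v,v')&=\tr(g^{-1}B_vg^{-1}D_{v'}-g^{-1}B_{v'}g^{-1}D_v).
\end{align*}
The curl of $\omega$ in the i.i.d.\ model, where $p=1$, is $L-Q$.

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(i)] For every design, every prior and every nonconstant piecewise smooth closed curve $\Gamma$ in $\Theta$,
\begin{align}
\max_{\theta\in\Gamma}\|b_\pi(\theta)\|_I\ \ge\ \Big|\oint_\Gamma\omega^\top d\theta\Big|\Big/\oint_\Gamma\|d\theta\|_I . \label{loop}
\end{align}
\item[(ii)] Suppose that (U) fails, and let $p\ge p_0$. Then some design with $p$ terms has irreducible bias at some point. Suppose further that $U=\R^k$ and $g$ is real analytic. Then, for all sufficiently large $N$, Lebesgue almost every design with $p$ terms and $N$ equally weighted points has irreducible bias at every point.
\item[(iii)] Consider common covariates. If $L\ne Q$ at $\eta$, every design has irreducible bias at $(\eta,0,\ldots,0)$. If $Q\ne0$ at $\eta$, the same holds for every non-saturated design.
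\end{itemize}
\end{theorem}

Thus the i.i.d.\ model needs only $L=Q$, whereas a single covariate with three levels already forces $L=Q=0$.

\section{Implications}\label{sec3}
\subsection{Range of the exponents}
Every smooth positive definite $g$ on $U$ is a Fisher information. Indeed, the embedding theorem of \cite{Na56} provides a smooth embedding $\nu$ of $U$ into a Euclidean space with $(d\nu)^\top d\nu=g$, and the Gaussian family $N(\nu(\eta),\Id)$ has information $g$.

It follows that none of the values $0$, $1/N$ and $-1/(2N)$ can be dropped from \eqref{prior}, even for common covariates. If $g$ is a nonconstant scalar function times $\Id$ on $\R^N$, then (U) holds with $\lambda=1/N$. On $\R^{2N}$, let $g$ consist of $N$ diagonal copies of the Killing matrix
\[
\begin{pmatrix}1+\eta_2^2&-\eta_1\eta_2\\-\eta_1\eta_2&1+\eta_1^2\end{pmatrix}.
\]
For $j=1,2$, one copy contributes to the left side of (U) and all $N$ copies contribute to the right side. For $j>2$ both sides vanish. Hence $\lambda=-1/(2N)$. The exponent $0$ occurs in Section \ref{locscale}.

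\subsection{Change of link}
Condition (U) depends on which functions of the parameters are modelled linearly, so one may hope to enforce it by choosing them differently. By a \emph{link} we mean a smooth diffeomorphism from an open subset of $U$ onto an open convex subset of $\R^k$, whose values are used as the new predictor. A link may mix the coordinates.

\begin{theorem}\label{thm3}
Consider common covariates.
\begin{itemize}
\item[(i)] If $k\le2$, every family has a link, defined on all of $U$, under which every design has a bias reduction prior. For $k=2$, the link can be chosen so that this is the Jeffreys prior.
\item[(ii)] For every $k\ge3$, there is a smooth family $N(\nu(\eta),\Id)$, indexed by a ball around $0$, with the following property. Under every link defined on a neighbourhood of $0$, some design has irreducible bias at some point.
\end{itemize}
\end{theorem}

The unconditional existence result of \cite{MY24} for one parameter thus extends to regression with two predictors after a change of link, and it does not extend to three.

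\subsection{The posterior mode and moment matching}
\cite{MY24} observed that the equation for $\pi_{BR}$ is the sum of the equations for the prior $\pi_{BM}$ of \cite{Fi93} and the moment matching prior $\pi_{MM}$ of \cite{GL11}. Hence $\pi_{BR}\propto\pi_{BM}\pi_{MM}$ as soon as two of the three exist. In regression, $\pi_{BR}$ can exist without either factor.

Theorem 1 of \cite{KF09} states that a generalized linear model has a prior $\pi_{BM}$ for all model matrices if and only if the derivative of the inverse link is proportional to a power of the variance. The probit link violates this condition: the normal tails force the power to be one, and the ratio of the derivative to the variance is then unbounded. On the other hand, $\pi_{BR}$ exists for every probit model matrix by Section \ref{single}. Hence, for some model matrix, $\pi_{BR}$ exists while neither $\pi_{BM}$ nor $\pi_{MM}$ does.

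\section{Examples of general families}\label{sec4}
\subsection{Families with one predictor}\label{single}
If $k=1$, then $\partial_rI_{js}=\sum_iw_ig'(\eta_i)x_{ir}x_{ij}x_{is}$ is symmetric in its three indices. Therefore $\omega=\nabla\log|I|$ and
\[
\pi_{BR}(\theta)\propto\Big|\sum_iw_i\,g(x_i^\top\theta)\,x_ix_i^\top\Big|,
\]
with or without an intercept. The formula of \cite{MY24} for logistic regression thus holds for every response family and every link.

\subsection{Location-scale families}\label{locscale}
Let $Y=\mu+\sigma\varepsilon$, where $\varepsilon$ has a known regular density. The information for $(\mu,\sigma)$ is
\[
\sigma^{-2}\begin{pmatrix}a&b\\b&c\end{pmatrix}
\]
for constants $a,b,c$ with $\Delta=ac-b^2>0$. Take $\mu_i=x_i^\top\beta$ and $\sigma_i=x_i^\top\gamma$, the linear scale model of \cite{KB82}. Corollary \ref{cor2}(iii) gives
\begin{align}
\pi_{BR}(\beta,\gamma)\propto\Big|\sum_i\frac{w_i\,x_ix_i^\top}{(x_i^\top\gamma)^2}\Big|, \label{ls}
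\end{align}
whatever the error density is.

The logarithmic link $\tau=\log\sigma$ behaves differently. Now $g_{11}=ae^{-2\tau}$, $g_{12}=be^{-\tau}$ and $g_{22}=c$. If $b=0$, as for symmetric errors, both blocks are of type (O). The uniform prior is then a bias reduction prior for all designs with separate covariates. If $b\ne0$, the i.i.d.\ model has $\omega=(abe^{-\tau},b^2)^\top/\Delta$, whose curl vanishes nowhere. By Theorem \ref{thm2}(iii), no design with common covariates has a bias reduction prior.

For Gumbel errors, $b=\gamma_E-1\ne0$, where $\gamma_E$ is Euler's constant. With common covariates, the first-order bias can therefore be removed in every design under the identity link for $\sigma$, and in none under the logarithmic link.

\subsection{Families with varying dispersion}\label{dglm}
Consider normal, gamma or inverse Gaussian responses with mean $\mu(\eta_1)$, variance function $V$ and dispersion $\phi(\eta_2)$, as in \cite{Sm89}. The information has the form
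\[
g=\diag\{u(\eta_1)/\phi(\eta_2),\ r(\eta_2)\},\qquad u=(\mu')^2/V(\mu),
\]
and its positive definiteness requires $\phi'\neq0$. The i.i.d.\ model has the bias reduction prior $u(\eta_1)r(\eta_2)$ for all choices of the two links. However, for the coordinate vectors $e_1$ and $e_2$,
\[
Q(e_1,e_2)=\frac{u'}{u}\,\frac{\phi'}{\phi}.
\]
By Theorem \ref{thm2}(iii), a non-saturated design with common covariates has a bias reduction prior only if $u$ is constant. Conversely, if $u$ is constant, the two blocks are of types (O) and (H), and $\pi_{BR}$ is the determinant of the dispersion block. Up to affine changes, the only possible links for the mean are therefore $\mu$ for the normal, $\log\mu$ for the gamma and $\mu^{-1/2}$ for the inverse Gaussian family.

\section{Examples of specific families}\label{sec5}
\subsection{Normal regression with logarithmic links}
The irreducible bias can grow linearly with the number of covariates. Let $Y$ be normal with mean $\exp(x^\top\beta)$ and variance $\exp(x^\top\gamma)$, where $\beta,\gamma\in\R^p$ and $p\ge3$. Use the full factorial design $x=(1,\pm1,\ldots,\pm1)^\top$ with equal weights. The information has the two blocks
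\[
I_1=\sum_iw_i\exp\{x_i^\top(2\beta-\gamma)\}\,x_ix_i^\top,\qquad I_2=\tfrac12\Id,
\]
and $\omega=(\nabla_\beta\log|I_1|,0)$.

Consider the plane on which only the slopes $\beta_2$ and $\gamma_2$ of the first covariate are nonzero, and put $t=2\beta_2-\gamma_2$. There the diagonal entries of $I_1$ equal $\cosh t$, the $(1,2)$ and $(2,1)$ entries equal $\sinh t$, and the others vanish. Hence $|I_1|=(\cosh t)^{p-2}$ and $\omega^\top d\theta=2(p-2)\tanh t\,d\beta_2$ on the plane.

Let $\Gamma$ be the boundary of the rectangle $|\beta_2|\le1/2$, $|\gamma_2|\le1$. The numerator in \eqref{loop} is
\[
(p-2)\int_{-1}^1\{\tanh(s+1)-\tanh(s-1)\}\,ds=2(p-2)\log\cosh2,
\]
and the denominator is at most $2\sqrt{\cosh2}+2\sqrt2$. Consequently every prior satisfies
\[
\max_{\theta\in\Gamma}\|b_\pi(\theta)\|_I\ \ge\ 0.39\,(p-2).
\]

\subsection{Trivariate normal covariance regression}
The Killing type occurs in an elementary model. Let $Y\sim N_3(0,TT^\top)$, where
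\[
T=\exp\begin{pmatrix}0&0&0\\\eta_1&0&0\\\eta_3&\eta_2&0\end{pmatrix}
=\begin{pmatrix}1&0&0\\\eta_1&1&0\\\eta_3+\eta_1\eta_2/2&\eta_2&1\end{pmatrix}.
\]
The matrix $M=T^{-1}\partial_vT$ is strictly lower triangular, and
\[
v^\top gv=\tfrac12\tr\{(M+M^\top)^2\}=v_1^2+v_2^2+\{v_3+(\eta_1v_2-\eta_2v_1)/2\}^2 .
\]
This is unchanged when $\eta$ is replaced by $\eta+tv$. By Corollary \ref{cor1}, the bias reduction prior for every design is $|I|^{-1/2}$, the reciprocal of the Jeffreys prior.

For instance, take one common covariate with equal weights on $\{-1,0,1\}$, and let $s_1$ and $s_2$ be the slopes of $\eta_1$ and $\eta_2$. Taking the Schur complement of the block for $\eta_3$ gives $|I|\propto1+(s_1^2+s_2^2)/12$, so the prior is not uniform. Since $b_\pi=(\lambda+\tfrac12)I^{-1}\nabla\log|I|$ for $\pi=|I|^\lambda$, the squared Jeffreys prior has three times the first-order bias of the uniform prior in this family.

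\section{Concluding Remarks}\label{sec6}
We have determined the regression families in which a prior removes the first-order bias of the posterior mean for every design, and have found that prior in closed form. Two limitations should be noted. First, the results concern the coefficient in \eqref{expansion} for smooth priors that do not depend on $n$. Posterior propriety and the validity of the expansion must be checked in each application. Second, we have not tried to minimize $p_0$. Theorem \ref{thm2}(iii) shows that one covariate often suffices to reveal the obstruction, and we do not know whether a number independent of $k$ always does.

\appendix

\section{The curl formula and the sufficiency of (U)}\label{appA}
For directions $\xi,\zeta\in(\R^k)^p$, write $\xi_i=X_i\xi$, $\zeta_i=X_i\zeta$ and $\omega(\xi)=\omega^\top\xi$. Put $H_{ij}=X_iI^{-1}X_j^\top$. The chain rule applied to \eqref{omega} gives
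\begin{align}
\omega(\xi)=\sum_iw_i\tr(H_{ii}D_{\xi_i}). \label{omega2}
\end{align}
Here and below, a matrix $B$ or $D$ whose subscript carries the index $i$ is evaluated at $\eta_i$. We have $\partial_\xi H_{ii}=-\sum_jw_jH_{ij}B_{\xi_j}H_{ji}$. The curl $\Omega(\xi,\zeta)=\partial_\xi\omega(\zeta)-\partial_\zeta\omega(\xi)$ is therefore
\begin{align}
\Omega(\xi,\zeta)={}&\sum_iw_i\tr\{H_{ii}(\partial_{\xi_i}D_{\zeta_i}-\partial_{\zeta_i}D_{\xi_i})\}\notag\\
&-\sum_{i,j}w_iw_j\tr(H_{ij}B_{\xi_j}H_{ji}D_{\zeta_i}-H_{ij}B_{\zeta_j}H_{ji}D_{\xi_i}). \label{curl}
\end{align}
Since $\Theta$ is convex, a bias reduction prior exists if and only if $\Omega=0$ on $\Theta$, and it is then unique up to a constant factor. This is the integrability condition of \cite{SMK24}. The curl is continuous in the weights and is unchanged when they are multiplied by a common constant. If it vanishes for all rational weights, it thus vanishes for all positive weights, normalized or not.

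\medskip
\noindent{\sc Proof of (c)$\Rightarrow$(a) in Theorem \ref{thm1}.}
Let $P_c\in\cA$ be the orthogonal projection onto $W_c$. It commutes with every element of $\cA$. Condition (U) reads
\begin{align}
\tr(SD_v)=\lambda_c\tr(SB_v)\qquad(S\in\cS_c,\ v\in\R^k). \label{U2}
\end{align}
The $k\times k$ blocks of $I$ belong to $\cA$. So do those of $I^{-1}$, which is a polynomial in $I$. Thus $H_{ii}$ is a symmetric element of $\cA$, and $P_cH_{ii}\in\cS_c$.

Let $\tilde P_c=\diag(P_c,\ldots,P_c)$. Since $X_i\tilde P_c=P_cX_i$, we have
\[
\partial_\xi\log|I_c|=\tr(\tilde P_cI^{-1}\partial_\xi I)=\sum_iw_i\tr(P_cH_{ii}B_{\xi_i}).
\]
Insert $H_{ii}=\sum_cP_cH_{ii}$ in \eqref{omega2} and use \eqref{U2}. This gives $\omega=\sum_c\lambda_c\nabla\log|I_c|$, which proves (a) and the product formula in \eqref{prior}. \hfill$\square$

\medskip
The implication (a)$\Rightarrow$(b) is immediate. The remaining assertions of Theorem \ref{thm1} are proved in Appendices \ref{appB} and \ref{appC}.

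\section{The necessity of (U)}\label{appB}
{\sc Proof of (b)$\Rightarrow$(c) in Theorem \ref{thm1}.}
Put $q=p-k-1\ge2k^2$.

\medskip
\noindent{\it Step 1: the predictors can be chosen independently of the covariates.}
Call a finite list of triples $(w_i,Z_i,\eta_i)$ a \emph{test design} if $w_i>0$, $Z_i\in\cC^q$, $\eta_i\in U$, and
\[
J=\sum_iw_iZ_i^\top g(\eta_i)Z_i
\]
is nonsingular. No intercept and no relation between $Z_i$ and $\eta_i$ are required. Let $\Omega^*$ be the right side of \eqref{curl} with $Z_i$ in place of $X_i$ and $J$ in place of $I$. We claim that $\Omega^*=0$ for every test design.

Form the points $X_i=(\Id,\eta_{i1}\Id,\ldots,\eta_{ik}\Id,Z_i)$. Let $\theta_0=(0,e_1,\ldots,e_k,0,\ldots,0)$, where $e_1,\ldots,e_k$ is the standard basis of $\R^k$. Then $X_i\theta_0=\eta_i$. Add the points $(\Id,a_1\Id,\ldots,a_k\Id,0,\ldots,0)$, each with weight $T$, where $a$ runs through $k+1$ affinely independent points of $U$. The resulting design has $p$ terms, and as $T\to\infty$,
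\[
I(\theta_0)=\begin{pmatrix}TR+O(1)&O(1)\\O(1)&J\end{pmatrix}
\]
with $R$ positive definite. Hence $I(\theta_0)^{-1}\to\diag(0,J^{-1})$.

Take $\xi$ and $\zeta$ supported on the last $q$ terms. The added points have $\xi_i=\zeta_i=0$ and drop out of both sums in \eqref{curl}. For the other points, $H_{ij}\to Z_iJ^{-1}Z_j^\top$. Since $\Omega=0$ for all $T$, the claim follows.

\medskip
\noindent{\it Step 2: isolating the interaction of two points.}
Fix $\eta,\eta'\in U$ and $v,v'\in\R^k$, and define a quadratic form on $k\times k$ matrices by
\[
\Phi(\alpha)=\tr\{\alpha^\top B_v(\eta)\,\alpha\,D_{v'}(\eta')\}-\tr\{\alpha^\top D_v(\eta)\,\alpha\,B_{v'}(\eta')\}.
\]
We claim that $\Phi(\alpha)=0$ whenever $\alpha$ is the $(1,2)$ block of $J^{-1}$ for a test design.

Add to that test design the two triples
\[
\big(\epsilon,\ \sigma(\Id,0,0,\ldots,0),\ \eta\big),\qquad
\big(\epsilon,\ \sigma'(0,\Id,0,\ldots,0),\ \eta'\big),
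\]
where $\sigma,\sigma'\in\{-1,1\}$. The new matrix $J_\epsilon$ does not depend on the signs. Let $\alpha_\epsilon$ be the $(1,2)$ block of its inverse. Take $\xi=(v,0,0,\ldots,0)$ and $\zeta=(0,v',0,\ldots,0)$, multiply $\Omega^*(\xi,\zeta)$ by $\sigma\sigma'$, and average over the four choices of signs.

A term of \eqref{curl} that does not involve both new points is independent of at least one sign, so it averages to zero. The two remaining terms contribute $-\epsilon^2\Phi(\alpha_\epsilon)$. By Step 1, $\Phi(\alpha_\epsilon)=0$. Letting $\epsilon\to0$ proves the claim.

\medskip
\noindent{\it Step 3: $\Phi$ vanishes on $\cA$.}
We use the familiar device of representing a product of matrices as a block of an inverse. Call $C^\top g(\eta'')C'$ a \emph{letter} if $C,C'\in\cC$ and $\eta''\in U$. Since $g(\eta_0)=\Id$, the letters include $\Id$ and all the generators of $\cA$. The span of the products of $\ell$ letters increases strictly with $\ell$ until it equals $\cA$. Hence it equals $\cA$ for $\ell=k^2$.

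Let $\rho$ and $\rho'$ be two products of $\ell=k^2$ letters. On the vertex set $\{1,\ldots,q\}$, take two directed paths of length $\ell$ from $1$ to $2$ with disjoint interior vertices. This is possible because $q\ge2\ell$. Label their edges, in order, by the letters of $\rho$ and $\rho'$. Form a test design as follows.
\begin{itemize}
\item For each vertex $u$, take weight $1$, predictor $\eta_0$, and $Z$ with $\Id$ in position $u$ and zero elsewhere.
\item For each edge from $u$ to $u'$ labelled $C^\top g(\eta'')C'$, take weight $t>0$, predictor $\eta''$, and $Z$ with $C$ in position $u$, $-C'$ in position $u'$ and zero elsewhere.
\end{itemize}
Then $J=\Id-t\Lambda$. Each edge from $u$ to $u'$ contributes its letter to the $(u,u')$ block of $\Lambda$, and the blocks between distinct non-adjacent vertices vanish. The two paths are the only shortest walks from $1$ to $2$. The series $J^{-1}=\sum_{j\ge0}t^j\Lambda^j$ therefore shows that the $(1,2)$ block of $J^{-1}$ is
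\[
t^\ell(\rho+\rho')+O(t^{\ell+1}).
\]
By Step 2 and homogeneity, letting $t\to0$ gives $\Phi(\rho+\rho')=0$. This holds for all $\rho$ and $\rho'$, including $\rho=\rho'$. By polarization, $\Phi=0$ on $\cA$.

\medskip
\noindent{\it Step 4: proportionality.}
Fix $c$. Let $\bar B_v$ and $\bar D_v$ be the orthogonal projections of $B_v$ and $D_v$ onto $\cS_c$ for the trace inner product. Since $B_v\in\cA$, we have $\bar B_v=P_cB_v$. For $\alpha\in\cA_c$, both $\alpha^\top B_v(\eta)\alpha$ and $\alpha B_{v'}(\eta')\alpha^\top$ belong to $\cS_c$. So $\Phi(\alpha)$ is unchanged when $B$ and $D$ are replaced by $\bar B$ and $\bar D$.

Regard these as Hermitian matrices over $\K_c$. The real trace of an element of $\cA_c$ is $\delta_cl_c$ times the real part of its trace over $\K_c$. Take $\alpha=ab^*$ with $a,b\in\K_c^{m_c}$. For Hermitian $H$, the number $a^*Ha$ is real and $\alpha^*H\alpha=(a^*Ha)bb^*$. Thus $\Phi(\alpha)=0$ becomes
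\[
\{a^*\bar B_v(\eta)a\}\{b^*\bar D_{v'}(\eta')b\}=\{a^*\bar D_v(\eta)a\}\{b^*\bar B_{v'}(\eta')b\}.
\]
Suppose that $a^*\bar B_v(\eta)a\ne0$ for some $a$, $v$ and $\eta$. Dividing by this number gives a constant $\lambda_c$ such that $b^*\{\bar D_{v'}(\eta')-\lambda_c\bar B_{v'}(\eta')\}b=0$ for all $b$, $v'$ and $\eta'$. Hence $\bar D=\lambda_c\bar B$, which is \eqref{U2}.

Otherwise $P_cg$ is constant. For every orthonormal basis $(e_r)$ of $\R^k$ and $S\in\cS_c$,
\begin{align}
\tr(SD_v)=\sum_r\big\langle e_r,\ S\,\partial_{e_r}(P_cg)\,v\big\rangle . \label{div}
\end{align}
This vanishes, so \eqref{U2} holds with $\lambda_c=0$. \hfill$\square$

\section{The exponents and the proofs of the Corollaries}\label{appC}
Fix a block and omit the subscript $c$. By \eqref{div}, equation \eqref{U2} involves only $h=Pg$, which we regard as a Hermitian matrix function. The inner product on $\K^m$ is $\langle a,b\rangle=\re(a^*b)$. Fix a point of $U$ and one copy $V$ of $\K^m$ in $W$, and put
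\[
t(u;z,v)=\re\{z^*(\partial_uh)v\}\qquad(u,z,v\in V).
\]
In what follows, $\iota$ and $\kappa$ run over the standard real basis of $\K$, which consists of $1$ and $\delta-1$ imaginary units.

\begin{lemma}\label{lem}
Let $h$ be a smooth $\cS$-valued solution of \eqref{U2} with constant $\lambda$, and put $\mu=\delta l\lambda$.
\begin{itemize}
\item[(i)] $\lambda\,\partial_vh=0$ for all $v\perp W$.
\item[(ii)] On each copy $V$,
\begin{align}
\sum_\iota t(z\iota;z\iota,v)=\mu\,t(v;z,z). \label{star}
\end{align}
\item[(iii)] If $\mu\notin\{1,-\delta/2\}$, then $\partial_vh=0$ for all $v\in W$.
\end{itemize}
\end{lemma}

\noindent{\sc Proof.}
If $v\perp W$, then \eqref{div} vanishes. Hence $\lambda\tr(S\partial_vh)=0$ for all $S\in\cS$, which gives (i).

For (ii), take $v\in V$ and $S=zz^*$, and use in \eqref{div} an orthonormal basis that extends one of $V$. Only the vectors $e_r\in V$ contribute. Since $e_r^*z=\sum_\iota\langle e_r,z\iota\rangle\bar\iota$, we obtain
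\[
\tr(SD_v)=\sum_r\re\{e_r^*z\,z^*(\partial_{e_r}h)v\}=\sum_\iota t(z\iota;z\iota,v).
\]
Also $\tr(SB_v)=\delta l\,t(v;z,z)$. This proves (ii).

For (iii), note that $t$ is real trilinear and symmetric in its last two arguments, and that
\[
t(u;z\iota,v)=t(u;z,v\bar\iota),\qquad t(u;z,z\iota)=t(u;z,z)\re\iota .
\]
In particular $t(u;z\iota,z\iota)=t(u;z,z)$. Polarizing \eqref{star} in $z$ gives
\[
\sum_\kappa\{t(z\kappa;z'\kappa,v)+t(z'\kappa;z\kappa,v)\}=2\mu\,t(v;z,z').
\]
Replace $(v,z,z')$ by $(z\iota,z\iota,v)$, sum over $\iota$, and apply \eqref{star} to the right side:
\[
\sum_{\iota,\kappa}t(z\iota\kappa;v\kappa,z\iota)+\sum_{\iota,\kappa}t(v\kappa;z\iota\kappa,z\iota)=2\mu^2\,t(v;z,z).
\]
In the second sum only $\kappa=1$ contributes, and the sum equals $\delta\,t(v;z,z)$.

A term of the first sum equals $t(z\iota\kappa;v,z\iota\bar\kappa)=\pm t(z\iota\kappa;z\iota\kappa,v)$. The sign is positive for $\kappa=1$ and negative for the other $\delta-1$ units. For fixed $\kappa$, the product $\iota\kappa$ runs through the basis up to signs, and these signs cancel because $\iota\kappa$ occurs twice. By \eqref{star}, the first sum is $(2-\delta)\mu\,t(v;z,z)$. Altogether,
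\[
(\mu-1)(2\mu+\delta)\,t(v;z,z)=0 .
\]
This holds at every point and on every copy $V$, which proves (iii). \hfill$\square$

\medskip
If $\lambda\notin\{0,1/(\delta l),-1/(2l)\}$, then parts (i) and (iii) show that $h$ is constant, and $\lambda$ may be replaced by $0$. This completes the proof of Theorem \ref{thm1}.

\medskip
\noindent{\sc Proof of Corollary \ref{cor1}.}
First consider any block with $\delta=l=1$. The polarized form of \eqref{star} is equivalent to
\[
t(z;z',v)+t(z';z,v)+t(v;z,z')=(2\lambda+1)\,t(v;z,z').
\]
The left side is symmetric in its three arguments. So $h$ is Hessian in the coordinates of $W$ if $\lambda=1$, and Killing if $\lambda=-1/2$. In both cases it does not depend on the other coordinates, by Lemma \ref{lem}(i). If $\lambda=0$, it does not depend on the coordinates of $W$, by Lemma \ref{lem}(iii). Conversely, substitution shows that the types (H), (K) and (O) satisfy (U) with $\lambda=1$, $-1/2$ and $0$.

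It remains to identify $\cA$. For unrestricted designs it is the full matrix algebra. There is then one block, with $\delta=l=1$, and type (O) means that $g$ is constant and hence Hessian.

For separate covariates, let $G=g(\eta_0)^{1/2}$ in the original coordinates. This matrix is block diagonal with respect to the components. The normalization replaces $g$ by $G^{-1}gG^{-1}$ and $C$ by $GCG^{-1}$, so all elements of $\cA$ are block diagonal. The letters formed from two coordinate projections are $g_{ab}(\eta)f_af_b^\top$, where $f_a=G^{-1}e_a$. Since
\[
(f_af_b^\top)(f_bf_{b'}^\top)=\|f_b\|^2f_af_{b'}^\top,
\]
the algebra contains $f_af_b^\top$ whenever $a$ and $b$ lie in the same component. These matrices span all block diagonal matrices. Hence the blocks are the components, with $\delta=l=1$. The three types are invariant under linear changes within the components, and such changes multiply each $|I_c|$ by a constant. \hfill$\square$

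\medskip
\noindent{\sc Proof of Corollary \ref{cor2}.}
Here $\cA$ is generated by symmetric $2\times2$ matrices. If they are all scalar, we are in case (iii), and (U) holds with $\lambda=1/2$. If they commute but are not all scalar, then $\cA$ is the diagonal algebra in some orthonormal basis, and (U) is equivalent to the condition in (ii) by the preceding proof. If two of them do not commute, then these two, their commutator and $\Id$ span all $2\times2$ matrices, and (U) is equivalent to (i). Finally, (i) and (ii) are always sufficient by Corollary \ref{cor1}, because linear changes of the predictor preserve the class of common covariates. \hfill$\square$

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{appD}
{\sc Proof of Theorem \ref{thm2}.}
(i) The integral of $\nabla\log\pi$ around $\Gamma$ is zero. Hence
\[
\oint_\Gamma\omega^\top d\theta=-\oint_\Gamma b_\pi^\top I\,d\theta,
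\]
and \eqref{loop} follows from the Cauchy--Schwarz inequality. If $\Omega(\xi,\zeta)\ne0$ at $\theta_0$, then by Green's theorem the numerator in \eqref{loop} is positive for all small circles around $\theta_0$ parallel to the plane of $\xi$ and $\zeta$. So the design has irreducible bias at every point where $\Omega\ne0$.

(ii) By Theorem \ref{thm1}, there are a design with $p$ terms, a point $\theta_0$ and directions $\xi,\zeta$ such that $\Omega(\xi,\zeta)\ne0$ at $\theta_0$. This proves the first assertion.

For every sufficiently large $N$, we can approximate the weights by positive multiples of $1/N$ and repeat the points accordingly. This gives a design with $N$ equally weighted points and the same property. Now let $U=\R^k$ and let $g$ be real analytic. By \eqref{curl}, the value of $|I|^3\Omega(\xi,\zeta)$ at $\theta_0$ extends to a real analytic function of $(C_{iu})\in\cC^{N(p-1)}$, which vanishes when $|I|=0$. It is not identically zero, so its zero set is Lebesgue null. For a design outside this set, $\Omega(\xi,\zeta)$ is a nonzero real analytic function of $\theta\in\R^{kp}$. It is therefore nonzero somewhere in every nonempty open set.

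(iii) Let $M=\sum_iw_ix_ix_i^\top$ and $h_{ij}=x_i^\top M^{-1}x_j$. At $\theta=(\eta,0,\ldots,0)$ we have $I=M\otimes g(\eta)$ and $H_{ij}=h_{ij}g(\eta)^{-1}$. For $a\in\R^p$, take $\xi=a\otimes v$ and $\zeta=a\otimes v'$, and put $z_i=x_i^\top a$. Formula \eqref{curl} and the identity $\sum_jw_jh_{ij}^2=h_{ii}$ give
\[
\Omega(\xi,\zeta)=\Big(\sum_iw_ih_{ii}z_i^2\Big)(L-Q)(v,v')
+\frac12\sum_{i,j}w_iw_jh_{ij}^2(z_i-z_j)^2\;Q(v,v').
\]
For $a=(1,0,\ldots,0)^\top$ this equals $p\,(L-Q)(v,v')$, which proves the first assertion.

For the second we may assume that $L=Q\ne0$ at $\eta$. At most $p$ nonzero vectors in $\R^p$ can be pairwise orthogonal for $M^{-1}$. A non-saturated design therefore has points $x_i\ne x_j$ with $h_{ij}\ne0$. Choosing $a=x_i-x_j$ makes the coefficient of $Q$ positive, so $\Omega\ne0$. \hfill$\square$

\medskip
\noindent{\sc Proof of Theorem \ref{thm3}.}
(i) The case $k=1$ is Section \ref{single}. For $k=2$, the uniformization theorem states that a smooth, simply connected, noncompact Riemannian surface is conformally diffeomorphic to the plane or the unit disc. Apply it to $(U,g)$ and use the diffeomorphism as the link. The new information is a scalar function times $\Id$, and Corollary \ref{cor2}(iii) applies.

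(ii) We count Taylor coefficients, following the argument by which \cite{AA14} showed that a generic metric in dimension at least three is not Hessian. The $j$-jet of a function is its Taylor polynomial of degree $j$ at $0$. The $j$-jets of scalar functions on $\R^k$ form a space of dimension $d_j=\binom{j+k}{k}\sim j^k/k!$.

Suppose that a link $\varphi$, defined near $0$, transforms $g$ into an information $\tilde g$ satisfying (U). Then
\begin{align}
g=(d\varphi)^\top(\tilde g\circ\varphi)\,d\varphi . \label{pull}
\end{align}
By Theorem \ref{thm1}, the validity of (U) does not depend on the base point $\eta_0$, so we take it to be $\varphi(0)$. After composing $\varphi$ with an affine map, we may assume that $\varphi(0)=0$, that $\tilde g(0)=\Id$, and that $\cA$ is in the standard form determined by the numbers $(\delta_c,m_c,l_c)$. There are finitely many such forms, and by \eqref{prior} finitely many choices of $(\lambda_c)$.

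For each choice, (U) is a homogeneous linear first-order system with constant coefficients for a function with values in $\bigoplus_c\cS_c$. We claim that the $j$-jets of its local smooth solutions form a linear space of dimension at most $d_j+O(j^{k-1})$.

If there are several blocks, or one block with $\lambda=0$, then by Lemma \ref{lem} each block is constant along at least one fixed direction. The dimension is then $O(j^{k-1})$.

Otherwise there is one block $h$, and $\mu\in\{1,-\delta/2\}$. Choose orthonormal coordinates whose first basis vector $e$ lies in a copy $V$, and write the system as $\sum_r\sigma_r(\partial_rh)=0$ with linear maps $\sigma_r$. If $\sigma_1(H)=0$, then $\langle e,\eta\rangle H$ is a solution. Equation \eqref{star} with $v=e$ then gives
\[
\re(z^*Hee^*z)=\mu\,z^*Hz\qquad(z\in V).
\]
Equivalently, $\tfrac12(H\Pi+\Pi H)=\mu H$, where $\Pi=ee^*$. The map $H\mapsto\tfrac12(H\Pi+\Pi H)$ has its eigenvalues in $\{0,\tfrac12,1\}$, and the eigenspace for $1$ is $\R\Pi$. Hence $\ker\sigma_1\subset\R\Pi$.

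Write $h=\psi\Pi+h'$, where $\psi$ is scalar and $h'$ is orthogonal to $\Pi$. The map $\sigma_1$ has a left inverse on the orthogonal complement of $\Pi$. The system thus expresses $\partial_1h'$ as a fixed linear function of the first derivatives of $\psi$ and of $\partial_2h',\ldots,\partial_kh'$. By induction on the number of differentiations in $\eta_1$, the $j$-jet of $h$ is determined by the $j$-jets of $\psi$ and of $h'|_{\eta_1=0}$. This proves the claim.

By \eqref{pull}, the $j$-jet of $g$ is a polynomial function of the $(j+1)$-jet of $\varphi$ and the $j$-jet of $\tilde g$. It therefore lies in a finite union of polynomial images of linear spaces of dimension at most
\[
kd_{j+1}+d_j+O(j^{k-1})=(k+1)d_j+O(j^{k-1}).
\]
The $j$-jets of all symmetric matrix functions form a space of dimension $k(k+1)d_j/2$. For $k\ge3$ and large $j$ this dimension is strictly larger, so the union is Lebesgue null.

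Choose a polynomial $g$ whose $j$-jet is outside the union and for which $g(0)$ is positive definite. Restrict it to a ball around $0$ on which it is positive definite, and realize it by a Gaussian family as in Section \ref{sec3}. Under every link defined near $0$, condition (U) fails. Theorem \ref{thm2}(ii) then gives a design with irreducible bias. \hfill$\square$

\end{document}
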